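# Overidentified Local Projections Become VARs at Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Wang and Xu (2026) add lags as excluded instruments to a local projection (LP) and find large efficiency gains for persistent data. We ask what this method estimates when no finite-order model holds. For a nearly integrated outcome, general short-run dynamics and a horizon $h\to\infty$ with $h/T\to0$, the feasible estimator with one extra lag is asymptotically a weighted average of the OLS LP and the *iterated vector autoregression* (VAR). The weight on the VAR is $h/(h+\kappa\bar b)$, where $\bar b$ is the effective HAC bandwidth and $\kappa$ is an explicit measure of misspecification. The weight is one if the HAC matrix is centered. As a result, the extra instrument can erase the entire effect of a randomized shock that OLS estimates consistently. Under correct specification, the long-horizon variance is a step function of the ratio of instruments to horizon. It approaches the VAR variance if and only if the outcome is not Granger-caused by the other variables and the spectrum of its growth peaks at frequency zero.

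## 1. Introduction

Researchers who estimate impulse responses usually choose between two methods. A VAR extrapolates from the first few autocovariances of the data. An LP (Jordà, 2005) measures the response at each horizon directly, at the cost of a larger variance.

Guo, Wang and Xu (2026; GWX hereafter) propose a way to reduce this cost. They keep the LP regression with $p$ lags, take $q>p$ lags as instruments, and apply optimally weighted GMM. For a random walk, one extra lag lowers the asymptotic variance from $h$ to $2-1/h$. Nothing is iterated, and no restriction links different horizons. Their theory covers fixed horizons and models in which a VAR($p$) holds up to an error of order $o(T^{-1/2})$. In such models LP, VAR and GMM share one estimand.

This paper asks which estimand GMM selects when the three can differ. We study persistent outcomes and long horizons, where the efficiency gain is largest. Theorem 1 shows that the recommended estimator, with $q=p+1$, selects the VAR estimand. The only exception arises when an uncentered HAC matrix is used with a bandwidth of at least the order of the horizon. The estimator is then an explicit convex combination of LP and VAR, and the weight can be read off the overidentification statistic. The theorem covers fixed misspecification, local misspecification and correct specification.

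It is then natural to ask whether GMM also has the precision of the VAR. Theorem 2 shows that with one extra lag it does not. The theorem gives the long-horizon variance as instruments are added and determines exactly when the gap closes.

**Literature.** Montiel Olea and Plagborg-Møller (2021), Montiel Olea et al. (2024) and Xu (2026) establish the robustness of OLS LP. This work implies that a variance reduction relative to LP must be paid for with bias under some data generating process (see Montiel Olea et al., 2025). It does not identify what the overidentified estimator converges to. The LP–VAR equivalence of Plagborg-Møller and Wolf (2021) needs a lag order that is large relative to the horizon. Ours holds for a fixed lag order and a large horizon, where LP and VAR disagree.

Other efficient LPs use a fitted VAR explicitly, through GLS corrections (Lusompa, 2023; Breitung and Brüggemann, 2023) or averaging (Nemtyrev and Boldea, 2026). De Vos and Everaert (2026) document the resulting loss of robustness for GLS. Here the VAR emerges from the weighting matrix alone.

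Three ingredients of our analysis have precedents. First, the link between differenced moment conditions and an iterated linear model is familiar from temporal difference learning (Bradtke and Barto, 1996; Parr et al., 2008; Ciosek, 2013). Second, Hall (2000) and Hall and Inoue (2003) show that, under fixed misspecification, an uncentered HAC matrix has a diverging rank-one term that pulls two-step GMM toward its first step. In Theorem 1 this term competes with the horizon. Third, spectral factorization is the classical route to infinite-instrument bounds at a fixed horizon (Hayashi and Sims, 1983; Hansen, 1985). We use it in part (iii) of Theorem 2.

**Outline.** Section 2 defines the model and estimators. Section 3 explains the mechanism for a random walk. Section 4 gives the equivalence result, and Section 5 the efficiency result. Proofs are in the appendices.

**Notation.** $P(\cdot\mid\cdot)$ denotes population linear projection. LRV and LRCov denote long-run variance and covariance. $\|\cdot\|$ is the Euclidean or Frobenius norm, $\Delta=1-L$, and $\nu_1$ is the first column of $I_K$. The constants $C<\infty$ and $\varrho\in(0,1)$ do not depend on $T$ or $h$.

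## 2. Overidentified local projections without a finite-order model

### 2.1. Model

Let the $K$-vector $y_t$ satisfy
$$
y_t=Dy_{t-1}+\xi_t,\qquad y_0=0,\qquad D=\operatorname{diag}(\rho_1,\dots,\rho_m,0,\dots,0),\tag{1}
$$
for $t=1,\dots,T$, where $1\le m\le K$. Let $x_t$ collect the first $m$ coordinates of $y_t$. The outcome is $y_{1,t}$. Fix a lag order $p\ge2$. Unless stated otherwise, sums over $t$ run from $p+1$ to $T-h$, and $n=T-h-p$. The roots and the law of $\xi_t$ may depend on $T$.

**Assumption 1 (Data).**

(i) $1-C/T\le\rho_i\le1$ for $i\le m$.

(ii) $\{\xi_t\}_{t\in\mathbb Z}$ is strictly stationary with mean zero and finite eighth moments. The eigenvalues of its spectral density are at least $1/C$, and $\sum_j(1+|j|)\|\mathbb E\,\xi_t\xi_{t-j}'\|\le C$. For $3\le r\le8$ and all coordinates,
$$\sum_{t_2,\dots,t_r}|\operatorname{cum}(\xi_{i_1,0},\xi_{i_2,t_2},\dots,\xi_{i_r,t_r})|\le C.$$

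(iii) $(T^{-2}\sum_tx_{t-1}x_{t-1}')^{-1}=O_p(1)$.

Part (ii) allows infinite-order, nonlinear and conditionally heteroskedastic dynamics. Part (iii) holds whenever the partial sums of $\xi_t$ obey a functional central limit theorem. As in GWX, deterministic terms are omitted.

### 2.2. Three estimators

Let $Y_{t,p}=(y_t',\dots,y_{t-p+1}')'$. Each estimator below is the coefficient on $y_t$ in a forecast of $y_{1,t+h}$ based on $Y_{t,p}$.

The estimator $\widehat\beta_h^{\rm LP}$ comes from the OLS regression of $y_{1,t+h}$ on $Y_{t,p}$, with residuals $\widehat e_t$. The estimator $\widehat\beta_h^{\rm VAR}$ comes from fitting a VAR($p$) in levels by OLS on the full sample and iterating it $h$ times.

The estimator $\widehat\beta_h^{\rm GMM}$ estimates the LP regression with instruments $Y_{t,p+1}$ and weighting matrix $\widehat\Omega^{-1}$, where
$$
\widehat\Omega=n^{-1}\sum_{s,t}k\Big(\frac{t-s}{b}\Big)\,Y_{t,p+1}\widehat e_t\,\widehat e_sY_{s,p+1}'.\tag{2}
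$$
This is the GMM($p,p+1$) estimator recommended by GWX, computed on a common sample. Let $\mathcal J_T$ be $n$ times the minimized GMM objective. The *centered* version subtracts the sample mean of $Y_{t,p+1}\widehat e_t$ before forming (2).

**Assumption 2 (Horizon and kernel).** $h\to\infty$, $h/T\to0$, $b\to\infty$ and $b=o(T^{1/2})$. The kernel $k$ is continuous, positive semidefinite and supported on $[-1,1]$, with $k(0)=1$.

The effective bandwidth is $\bar b=\sum_jk(j/b)\ge0$. It equals $b$ for the Bartlett kernel with integer $b$.

### 2.3. The best-fitting VAR

Define
$$
S_{t,p}=(\xi_t',\dots,\xi_{t-p+2}',\ \xi_{m+1,t-p+1},\dots,\xi_{K,t-p+1})',
$$
and write $S_t=S_{t,p}$. The vector $X_t=(S_t',x_{t-1}')'$ is a nonsingular linear transformation of $Y_{t,p}$. The coefficient on $y_t$ in $Y_{t,p}$ equals the coefficient on $\xi_t$ in $X_t$. This is a version of the rotation used by GWX.

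Let $J=[I_K,0]$, so that $JS_t=\xi_t$. Let $\Gamma=\mathbb E[S_tS_t']$ and $\varepsilon_t=\xi_t-P(\xi_t\mid S_{t-1})$. The other coordinates of $S_t$ already appear in $S_{t-1}$, so
$$
S_t=BS_{t-1}+J'\varepsilon_t,\qquad B=\mathbb E[S_tS_{t-1}']\Gamma^{-1}.\tag{3}
$$
The matrix $B$ is stable (Lemma 1). The responses implied by (3), and their long-run value, are
$$
\psi_\ell'=\sum_{j=0}^{\ell}\rho_1^{\ell-j}\nu_1'JB^jJ',\qquad \psi_\infty'=\nu_1'J(I-B)^{-1}J'.
$$

The residual $\varepsilon_t$ may be serially correlated. Put $\omega^2=\operatorname{LRV}(\xi_{1,t})$, $\Omega_\varepsilon=\operatorname{LRV}(\varepsilon_t)$ and $\Lambda=\sum_{j\ge1}\mathbb E[\varepsilon_t\varepsilon_{t+j}']$. We use two measures of misspecification:
$$
\delta_T=\sum_{j\ge1}j\,\|\mathbb E[\xi_t\varepsilon_{t+j}']\|,\qquad
\kappa=\frac{\psi_\infty'\Lambda'\Omega_\varepsilon^{-1}\Lambda\psi_\infty}{\omega^2}.\tag{4}
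$$
Both vanish if the VAR($p$) is correct. In general $\delta_T\le C$ and $\kappa\le C\delta_T^2$.

## 3. Illustration with random walk data

Let $\Delta y_t=u_t$ be i.i.d. $N(0,1)$, let $p=2$, and hold $h$ fixed. Write $\widehat\gamma_j=T^{-1}\sum_tu_tu_{t+j}$. Up to $o_p(T^{-1/2})$,
$$
\widehat\beta_h^{\rm LP}=1+\widehat\gamma_1+\dots+\widehat\gamma_h,\qquad \widehat\beta_h^{\rm VAR}=1+\widehat\gamma_1 .
$$
The long-run covariance matrix in Section 3.1 of GWX gives the optimal instrument $u_t-(1-1/h)u_{t-1}$. GMM therefore subtracts $(1-1/h)(\widehat\gamma_2+\dots+\widehat\gamma_{h+1})$ from the LP, and
$$
\widehat\beta_h^{\rm GMM}=\frac1h\,\widehat\beta_h^{\rm LP}+\Big(1-\frac1h\Big)\big(\widehat\beta_h^{\rm VAR}-\widehat\gamma_{h+1}\big)+o_p(T^{-1/2}).\tag{5}
$$
Equation (5) explains the variance $2-1/h$. At long horizons, one unit is the variance of the VAR, and the other is the variance of a single distant autocovariance.

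The same mechanism operates in general. The LP error is a sum of $h$ shocks, so most instruments produce a score with long-run variance of order $h$. An instrument that is the difference of a stationary process produces a long-run variance of order one. The extra lag makes $\Delta S_t$ available, and these differences exactly identify the coefficients on $S_t$. Optimal weighting concentrates on them. When $\rho_1=1$, however,
$$
\mathbb E[\Delta S_t\,(y_{1,t+h}-y_{1,t})]=\mathbb E[S_t\xi_{1,t+1}]-\mathbb E[S_t\xi_{1,t+h+1}].
$$
The intermediate horizons cancel, and the last term vanishes as $h$ grows. What remains is the one-step moment used by the VAR.

## 4. Equivalence with the iterated VAR

### 4.1. Main result

Let $r_T=\delta_T+\sqrt{h/T}$. We first record the behavior of the two conventional estimators.

**Proposition 1.** *Under Assumptions 1–2,*
$$
\widehat\beta_h^{\rm VAR}=\psi_h+O_p(T^{-1/2}+h/T),\qquad
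\widehat\beta_h^{\rm LP}=J\Gamma^{-1}\sum_{j=0}^h\rho_1^{h-j}\mathbb E[S_t\xi_{1,t+j}]+O_p\big(\sqrt{h/T}\big),
$$
*and $\widehat\beta_h^{\rm LP}-\widehat\beta_h^{\rm VAR}=O_p(r_T)$.*

Thus $r_T$ is the scale on which LP and VAR differ, through bias or through noise. The next theorem locates GMM on this scale.

**Theorem 1 (Long-horizon equivalence).** *Suppose Assumptions 1–2 hold.*

*(i) With $\lambda_T=h/(h+\kappa\bar b)$,*
$$
\widehat\beta_h^{\rm GMM}=\lambda_T\,\widehat\beta_h^{\rm VAR}+(1-\lambda_T)\,\widehat\beta_h^{\rm LP}+o_p(r_T).\tag{6}
$$

*(ii) Equation (6) also holds with $\lambda_T$ replaced by $\widehat\lambda_T=1-\bar b\,\mathcal J_T/n$.*

*(iii) The centered estimator equals $\widehat\beta_h^{\rm VAR}+o_p(r_T)$.*

The proofs are in Appendix A. The weight is a scalar, common to all $K$ shocks. It tends to one if $b=o(h)$, however large the misspecification. It also tends to one for every admissible bandwidth if $\delta_T=O(T^{-1/4})$. By part (ii), the weight on LP is $O(b/T)$ in any sample in which the overidentification test does not reject at a fixed level.

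**Remark 1 (Size of $\kappa$).** For $K=1$, we have $\Lambda=(\Omega_\varepsilon-\mathbb E\varepsilon_t^2)/2$ and $\omega^2=\psi_\infty^2\Omega_\varepsilon$. Hence
$$
\kappa=\tfrac14\big(1-\omega_{\rm VAR}^2/\omega^2\big)^2,
$$
where $\omega^2_{\rm VAR}=\psi_\infty^2\mathbb E\varepsilon_t^2$ is the long-run variance implied by the autoregression. If this is correct to within a factor of two, any bandwidth with $\bar b\le h$ gives $\lambda_T\ge4/5$.

**Remark 2 (Cointegration).** It suffices that $Qy_t$ satisfy (1) for some unknown, fixed, nonsingular $Q$ with first row $\nu_1'$. This transformation multiplies all three estimators by the same matrix and leaves $\mathcal J_T$ unchanged.

### 4.2. A randomized shock with a delayed effect

Under general misspecification, neither LP nor VAR need recover the true response. With an observed randomized shock, LP does. Consider
$$
\Delta y_{1,t}=\alpha s_{t-\ell}+\eta_t,\qquad y_{2,t}=s_t,\qquad (\eta_t,s_t)'\ \text{i.i.d. }N(0,I_2),\tag{7}
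$$
with a fixed delay $\ell>p$. The response of $y_{1,t+h}$ to $s_t$ is $\alpha$ for all $h\ge\ell$.

**Corollary 1.** *In model (7), suppose Assumption 2 holds, $\alpha=\alpha_T$ is bounded and $\alpha^2T/h\to\infty$. The estimated responses to $s_t$ satisfy*
$$
\frac{\widehat\beta^{\rm LP}_{h,2}}{\alpha}\xrightarrow{p}1,\qquad
\frac{\widehat\beta^{\rm GMM}_{h,2}}{\alpha}=\frac{\alpha^2\bar b}{h+\alpha^2\bar b}+o_p(1).
$$
*If $\alpha^2\bar b/h\to0$, the coverage of the GMM Wald interval tends to zero.*

For fixed $\alpha$ and $b=o(h)$, the extra instrument removes the whole effect. The same happens for every admissible bandwidth when $\alpha=T^{-\zeta}$, $1/4<\zeta<1/2$ and $h=o(T^{1-2\zeta})$. These are misspecification rates at which Montiel Olea et al. (2024) prove the robustness of OLS LP.

There is no conflict with Theorem 2 of GWX. In their local model, the $j$th coefficient of the error filter, and of its inverse, is $O(T^{-j\bar\zeta})$. With $s$ augmenting lags, the VAR($p$) is therefore itself correct up to $O(T^{-(s+1)\bar\zeta})$, which their theorem requires to be $o(T^{-1/2})$.

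## 5. Efficiency relative to the VAR

We now suppose that the model is correct and allow any number of instruments.

**Assumption 3 (Correct specification).** $\rho_1=\dots=\rho_m=1$, and $\xi_t$ is a fixed stable VAR of order at most $p-1$. Its innovations $\varepsilon_t$ are i.i.d. with nonsingular variance $\Sigma$.

Fix $\nu\neq0$ and consider the response $\nu'\psi_h$. Let $e_t=\sum_{\ell=0}^{h-1}\psi_\ell'\varepsilon_{t+h-\ell}$ and $\Sigma_q=\mathbb E[S_tS_{t,q}']$. Under their regularity conditions, GWX (Appendix D) show that GMM($p,q$) has asymptotic variance
$$
V_{h,q}=\nu'J\big[\Sigma_q\operatorname{LRV}(S_{t,q}e_t)^{-1}\Sigma_q'\big]^{-1}J'\nu\tag{8}
$$
for fixed $h$ and $q$. We study (8) as $h$ grows, so in this section $T\to\infty$ first.

The benchmark is the limit of the corresponding VAR variance. The delta method, applied to $\nu_1'J(I-B)^{-1}J'\nu$, gives
$$
V^{\rm VAR}=\omega^2\,\bar\nu'\Gamma^{-1}\bar\nu,\qquad \bar\nu=(I-B)^{-1}J'\nu .
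$$

Write $u_t=\Sigma^{-1/2}\varepsilon_t$ and $\Delta y_{1,t}=a(L)'u_t$. On the unit circle, define $f(z)=\|a(z)\|^2$ and $\tau(z)=a(z)'a(1)$. Thus $f$ is $2\pi$ times the spectral density of $\Delta y_{1,t}$, and $f(1)=\omega^2$. Set
$$
g_0=f+\omega^2,\qquad g_{N+1}=g_0-\frac{|\tau|^2}{g_N},\qquad
g_\infty=\tfrac12\Big(g_0+\sqrt{g_0^2-4|\tau|^2}\Big).\tag{9}
$$
Let $H^2$ be the space of power series with square-summable coefficients in $\mathbb R^K$. Let $\int$ denote the average over the unit circle. For a weight $g$, define
$$
\mathcal V(g)=\min\Big\{\int g\,\|\Phi\|^2:\ \Phi\in H^2,\ \ \mathbb E[S_t\,\Phi(L)'u_t]=\bar\nu\Big\}.
$$
For the constant weight $\omega^2$, the minimum is $V^{\rm VAR}$. It is attained by the filter $\Phi^\circ$ with $\Phi^\circ(L)'u_t=\bar\nu'\Gamma^{-1}S_t$.

**Theorem 2 (Long-horizon variance).** *Suppose Assumption 3 holds. Let $h\to\infty$ and $q=q_h>p$.*

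*(i) If $q=p+1$, then $V_{h,q}\to V^{\rm VAR}+\int f\|\Phi^\circ\|^2$.*

*(ii) If $q-Nh\to\infty$ and $(N+1)h-q\to\infty$ for an integer $N\ge0$, then $V_{h,q}\to\mathcal V(g_N)$.*

*(iii) If $q/h\to\infty$, then $V_{h,q}\to\mathcal V(g_\infty)$.*

*(iv) $\mathcal V(g_0)>\mathcal V(g_1)>\dots>\mathcal V(g_\infty)\ge V^{\rm VAR}$. The last inequality is an equality if and only if $\xi_{2,t},\dots,\xi_{K,t}$ do not Granger-cause $\Delta y_{1,t}$ and $f(z)\le f(1)$ for all $|z|=1$.*

The proof is in Appendix B. The limit variance is flat between consecutive multiples of the horizon and drops each time $q$ passes one. For a random walk, $g_N=(N+2)/(N+1)$, so the steps are $2,\ 3/2,\ 4/3,\dots$ This accounts for the observation in GWX that $q=6$ performs almost exactly like $q=3$.

For a scalar series, $g_\infty=\max\{f,f(1)\}$. As an example, let $\Delta y_t=\alpha\Delta y_{t-1}+u_t$ and $p=2$. The constraint becomes $\Phi(\alpha)=1/(1-\alpha)$. The least squared $H^2$ norm of a function with value $w$ at $\alpha$ is $(1-\alpha^2)w^2$, which gives the last row of Table 1.

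**Table 1.** Limit of $V_{h,q}/V^{\rm VAR}$ when growth is AR(1) and $p=2$.

| Instruments | $0\le\alpha<1$ | $-1<\alpha<0$ |
|---|---|---|
| $q=3$ | $1+\dfrac{1+\alpha^2}{(1+\alpha)^2}$ | $1+\dfrac{1+\alpha^2}{(1+\alpha)^2}$ |
| $q/h\to\infty$ | $1$ | $(1+\alpha)^{-2}$ |

## 6. Conclusion

For persistent outcomes at long horizons, one overidentifying lag obtains its efficiency gain by reproducing the extrapolation of a VAR. The estimator then shares the bias of the VAR and has a larger limiting variance under correct specification. The statistic $\bar b\,\mathcal J_T/n$ measures how much of the local projection remains and can be reported with the estimate. We have not characterized the estimand for $q\ge p+2$, or for roots whose distance from unity is of order $1/h$.

## References

Bradtke, S. J. and A. G. Barto (1996): "Linear Least-Squares Algorithms for Temporal Difference Learning," *Machine Learning*, 22.

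Breitung, J. and R. Brüggemann (2023): "Projection Estimators for Structural Impulse Responses," *Oxford Bulletin of Economics and Statistics*, 85.

Brillinger, D. R. (1981): *Time Series: Data Analysis and Theory*, Holden-Day.

Ciosek, K. (2013): "Properties of the Least Squares Temporal Difference Learning Algorithm," arXiv:1301.5220.

De Vos, I. and G. Everaert (2026): "GLS Estimation of Local Projections: Trading Robustness for Efficiency," working paper.

Guo, J., E. Wang and K.-L. Xu (2026): "Intentionally Overidentifying Local Projections," arXiv:2610.13269.

Hall, A. R. (2000): "Covariance Matrix Estimation and the Power of the Overidentifying Restrictions Test," *Econometrica*, 68.

Hall, A. R. and A. Inoue (2003): "The Large Sample Behaviour of the Generalized Method of Moments Estimator in Misspecified Models," *Journal of Econometrics*, 114.

Hansen, L. P. (1985): "A Method for Calculating Bounds on the Asymptotic Covariance Matrices of Generalized Method of Moments Estimators," *Journal of Econometrics*, 30.

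Hayashi, F. and C. Sims (1983): "Nearly Efficient Estimation of Time Series Models with Predetermined, but Not Exogenous, Instruments," *Econometrica*, 51.

Jordà, Ò. (2005): "Estimation and Inference of Impulse Responses by Local Projections," *American Economic Review*, 95.

Lusompa, A. (2023): "Local Projections, Autocorrelation, and Efficiency," *Quantitative Economics*, 14.

Montiel Olea, J. L. and M. Plagborg-Møller (2021): "Local Projection Inference Is Simpler and More Robust Than You Think," *Econometrica*, 89.

Montiel Olea, J. L., M. Plagborg-Møller, E. Qian and C. K. Wolf (2024): "Double Robustness of Local Projections and Some Unpleasant VARithmetic," arXiv:2405.09509.

Montiel Olea, J. L., M. Plagborg-Møller, E. Qian and C. K. Wolf (2025): "Local Projections or VARs? A Primer for Macroeconomists," arXiv:2503.17144.

Nemtyrev, A. and O. Boldea (2026): "Targeted Local Projections," arXiv:2603.00248.

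Parr, R., L. Li, G. Taylor, C. Painter-Wakefield and M. L. Littman (2008): "An Analysis of Linear Models, Linear Value-Function Approximation, and Feature Selection for Reinforcement Learning," *Proceedings of ICML*.

Plagborg-Møller, M. and C. K. Wolf (2021): "Local Projections and VARs Estimate the Same Impulse Responses," *Econometrica*, 89.

Rudin, W. (1987): *Real and Complex Analysis*, 3rd ed., McGraw-Hill.

Xu, K.-L. (2026): "Local Projection Based Inference under General Conditions," manuscript.

## Appendix A. Proofs for Section 4

Call a process *short* if it is a linear function of $(\xi_t,\dots,\xi_{t-p})$ with coefficients bounded uniformly in $T$. Let $\widetilde\xi_t$ collect the $K$ coordinates of $S_{t-1}$ that do not appear in $S_t$. Let $H$ be the selection matrix that places them in $S_{t-1}$. Put $v_t=\widetilde\xi_t-P(\widetilde\xi_t\mid S_t)$. The processes $S_t$, $\Delta S_t$, $\varepsilon_t$ and $v_t$ are short. By (4), every short $w_t$ satisfies
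$$
\sum_{j\ge1}j\,\|\mathbb E[w_t\varepsilon_{t+j}']\|\le C\delta_T.\tag{A.1}
$$
Define
$$
G=\mathbb E[\Delta S_tS_t']=\Gamma(I-B'),\quad \Omega_v=\operatorname{LRV}(v_t),\quad \Omega_{Sv}=\operatorname{LRCov}(S_t,v_t),\quad \mu=\sum_{j\ge1}\mathbb E[v_t\varepsilon_{t+j}']\psi_\infty .
$$

Let $R=\operatorname{diag}(\rho_1,\dots,\rho_m)$ and $J_m=[I_m,0]$. Then $x_t=Rx_{t-1}+J_mS_t$. Together with (3), this gives $X_t$ the companion matrix
$$\mathbf A=\begin{pmatrix}B&0\\J_m&R\end{pmatrix}.$$
Let $\iota$ select $y_{1,t-1}$ from $X_t$. Iteration gives the identity
$$
y_{1,t+h}=\theta_h'X_t+e_t,\qquad \theta_h'=\iota'\mathbf A^{h+1},\qquad e_t=\sum_{\ell=0}^{h-1}\psi_\ell'\varepsilon_{t+h-\ell}.\tag{A.2}
$$
A subscript $S$ denotes the block of a coefficient vector that multiplies $S_t$. In particular, $J\theta_{h,S}=\psi_h$. With $\varphi_\ell'=\nu_1'JB^\ell J'$, we also have
$$
\Delta e_{t+1}=\sum_{\ell=0}^{h-1}\varphi_\ell'\varepsilon_{t+1+h-\ell}-\rho_1\psi_{h-1}'\varepsilon_{t+1}-(1-\rho_1)e_t.\tag{A.3}
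$$

A dot denotes the OLS residual from a regression on $x_{t-1}$. Let $\widehat v_t$ be the OLS residual of $\widetilde\xi_t$ on $X_t$. Set
$$
\widehat\Gamma=n^{-1}\sum_t\dot S_t\dot S_t',\qquad \widehat G=n^{-1}\sum_t\Delta S_t\dot S_t',\qquad \bar g=n^{-1}\sum_t\widehat v_t\widehat e_t .
$$

### A.1. Proofs of Theorem 1 and Corollary 1

The proof uses Lemmas 1–4, stated in Section A.2.

*Step 1: GMM is a correction to OLS.* GMM is invariant to nonsingular transformations of the instruments, so we may use $(\dot S_t,x_{t-1},\widehat v_t)$. At the coefficient vector $\widehat\theta^{\rm LP}+d$, the first block of sample moments is $-\widehat\Gamma d_S$. The third block is $\bar g$ for every $d$. The first two blocks range over all of $\mathbb R^{Kp}$ as $d$ varies.

Minimizing the quadratic form with the third block held fixed gives
$$
\widehat\beta_h^{\rm GMM}-\widehat\beta_h^{\rm LP}=-J\widehat\Gamma^{-1}\widehat\Omega_{Sv}\widehat\Omega_{vv}^{-1}\bar g,\qquad \mathcal J_T=n\,\bar g'\widehat\Omega_{vv}^{-1}\bar g.\tag{A.4}
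$$
Here $\widehat\Omega_{Sv}$ and $\widehat\Omega_{vv}$ are blocks of the transformed HAC matrix. Only $\widehat\Omega_{vv}$ is inverted, and we take (A.4) as the definition if $\widehat\Omega$ is singular.

*Step 2: The size of the correction.* By Lemma 4,
$$
\widehat\Omega_{Sv}=h\{\omega^2\Omega_{Sv}+o_p(1)\},\qquad \widehat\Omega_{vv}=h\widetilde\Omega+\bar b\,\bar g\bar g',\qquad \widetilde\Omega=\omega^2\Omega_v+o_p(1).
$$
Put $\widehat\kappa=\bar g'\widetilde\Omega^{-1}\bar g$. Then $\widehat\Omega_{vv}^{-1}\bar g=\widetilde\Omega^{-1}\bar g/(h+\bar b\widehat\kappa)$. It follows that $\widehat\lambda_T=h/(h+\bar b\widehat\kappa)$, which lies in $(0,1]$ with probability tending to one.

Lemma 3 gives $\bar g=O_p(r_T)$. Hence (A.4) and Lemma 1(iii) yield
$$
\widehat\beta_h^{\rm GMM}-\widehat\beta_h^{\rm LP}=-\widehat\lambda_T\,JG^{-1}H\bar g+o_p(r_T).\tag{A.5}
$$
For the centered estimator the term $\bar b\,\bar g\bar g'$ is absent, so (A.5) holds with $1$ in place of $\widehat\lambda_T$.

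*Step 3: Differenced instruments make the full correction.* Let $\widehat\theta^{\rm IV}$ be the exactly identified estimator with instruments $(\Delta S_t,x_{t-1})$. The vector $\Delta S_t+H\widetilde\xi_t$ is a linear function of $S_t$, and $\widehat e_t$ is orthogonal to $X_t$ in the sample. Therefore $n^{-1}\sum_t\Delta S_t\widehat e_t=-H\bar g$, and
$$
\widehat\theta_S^{\rm IV}-\widehat\theta_S^{\rm LP}=-\widehat G^{-1}H\bar g=-G^{-1}H\bar g+o_p(r_T).\tag{A.6}
$$

*Step 4: Differenced instruments reproduce the VAR.* By (A.2), Lemma 3(i) and summation by parts,
$$
\widehat G(\widehat\theta^{\rm IV}_S-\theta_{h,S})=n^{-1}\sum_t\Delta S_t\dot e_t=-n^{-1}\sum_tS_t\Delta e_{t+1}+O_p(h/T).
$$
The boundary terms are $O_p(\sqrt h/T)$ and are included in the remainder. Now substitute the three terms of (A.3).

For $1\le j\le h+1$ we have $\varrho^{h-j}\le Cj/h$. By this bound, Lemma 1(i) and (A.1), the contribution of the first term has mean $O(\delta_T/h)$. By Lemma 2(i) and Minkowski's inequality, it differs from its mean by $O_p(T^{-1/2})$. The second term contributes $O_p(T^{-1/2})$, because $\mathbb E[S_t\varepsilon_{t+1}']=0$. The third contributes $O_p(\sqrt h/T)$. Thus
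$$
J\widehat\theta_S^{\rm IV}=\psi_h+O_p(\delta_T/h+T^{-1/2}+h/T)=\psi_h+o_p(r_T).
$$
Proposition 1 and (A.6) now give
$$
\widehat\beta_h^{\rm VAR}-\widehat\beta_h^{\rm LP}=-JG^{-1}H\bar g+o_p(r_T).\tag{A.7}
$$
Equations (A.5) and (A.7) prove parts (ii) and (iii).

*Step 5: The deterministic weight.* By (A.7), part (i) follows if $(\widehat\lambda_T-\lambda_T)\bar g=o_p(r_T)$. Put $\widehat\sigma=\widehat\kappa^{1/2}$ and $\sigma=\kappa^{1/2}$. By Lemmas 1 and 3, both are $O_p(r_T)$, $\|\bar g\|\le O_p(1)\widehat\sigma$, and
$$|\widehat\sigma-\sigma|=o_p(1)\,\delta_T+O_p(\sqrt{h/T}).$$
With $s=\bar b/h$,
$$
\widehat\sigma\,|\widehat\lambda_T-\lambda_T|
=|\widehat\sigma-\sigma|\,\frac{s\widehat\sigma(\widehat\sigma+\sigma)}{(1+s\widehat\sigma^2)(1+s\sigma^2)}
\le|\widehat\sigma-\sigma|\,\min\{2,\ s\widehat\sigma(\widehat\sigma+\sigma)\}.
$$
Every subsequence has a further subsequence on which $\delta_T/\sqrt{h/T}$ either diverges or is bounded. In the first case, $|\widehat\sigma-\sigma|=o_p(r_T)$. In the second, the minimum is $O_p(b/T)=o_p(1)$. In both cases the right side is $o_p(r_T)$. ∎

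*Proof of Corollary 1.* Model (7) satisfies Assumption 1 with $m=1$ and $\xi_t=(\Delta y_{1,t},s_t)'$. Since $\ell>p$, $\xi_t$ is independent of $S_{t-1}$. Hence $\varepsilon_t=\xi_t$, $\psi_h=\psi_\infty=\nu_1$ and $\delta_T=\ell|\alpha|$. Moreover,
$$
\Lambda\psi_\infty=\begin{pmatrix}0\\\alpha\end{pmatrix},\qquad \Omega_\varepsilon=\begin{pmatrix}1+\alpha^2&\alpha\\\alpha&1\end{pmatrix},\qquad \omega^2=1+\alpha^2,
$$
so $\kappa=\alpha^2$. The matrix $\Gamma$ is diagonal, and Proposition 1 gives $\widehat\beta_{h,2}^{\rm LP}=\alpha+o_p(|\alpha|)$ and $\widehat\beta_{h,2}^{\rm VAR}=o_p(|\alpha|)$. Since $r_T=O(|\alpha|)$, the displayed claims follow from (6).

The GMM variance estimate is at most the OLS sandwich estimate $J\widehat\Gamma^{-1}\widehat\Omega_{SS}\widehat\Gamma^{-1}J'$, which is $O_p(h)$ by Lemma 4. The interval therefore has length $O_p(\sqrt{h/T})=o_p(|\alpha|)$. If $\alpha^2\bar b/h\to0$, its center is also $o_p(|\alpha|)$, so it misses $\alpha$ with probability tending to one. ∎

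### A.2. Auxiliary lemmas

Assumptions 1–2 are maintained throughout.

**Lemma 1 (Population identities).**

*(i) $\|B^j\|\le C\varrho^j$ and $\|\psi_\ell-\psi_\infty\|\le C(\varrho^\ell+\ell/T)$.*

*(ii) $\Gamma$, $G$, $\Omega_\varepsilon$, $\Omega_v$, $\omega^2$ and their inverses are bounded, and $\omega^2=\psi_\infty'\Omega_\varepsilon\psi_\infty$.*

*(iii) $\Gamma^{-1}\Omega_{Sv}\Omega_v^{-1}=G^{-1}H$ and $\kappa=\mu'\Omega_v^{-1}\mu/\omega^2$.*

**Lemma 2 (Moment bounds).** *For scalar short processes, the following bounds hold uniformly in $j$.*

*(i) $\operatorname{Var}(n^{-1}\sum_tw_tw^*_{t+j})\le C/T$.*

*(ii) $\|\mathbb E[x_{t-1}x_{s-1}'w_{t+j}w_{s+j}]\|\le C+CT\gamma(t-s)$, where $\gamma\ge0$ and $\sum_i\gamma(i)\le C$. Hence $\mathbb E\|\sum_tx_{t-1}w_{t+j}\|^2\le CT^2$ and $\sum_tx_{t-1}e_t=O_p(hT)$.*

*(iii) For $r\in\{2,4\}$,*
$$\sum_{t_2,\dots,t_r}\big|\operatorname{cum}(w^{(1)}_0e_0,\,w^{(2)}_{t_2}e_{t_2},\dots,w^{(r)}_{t_r}e_{t_r})\big|\le Ch^{r-1}.$$
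*Hence $n^{-1}\sum_tw_te_t=\mathbb E[w_te_t]+O_p(\sqrt{h/T})=O_p(r_T)$.*

**Lemma 3 (Least squares).**

*(i) Partialling out $x_{t-1}$ changes $n^{-1}\sum_tw_tw_t^*$ by $O_p(1/T)$ and $n^{-1}\sum_tw_te_t$ by $O_p(h/T)$. In particular, $\widehat\Gamma-\Gamma$ and $\widehat G-G$ are $O_p(T^{-1/2})$.*

*(ii) With random coefficients that do not depend on $t$,*
$$
\begin{aligned}
\dot S_t&=S_t+O_p(T^{-1})x_{t-1},\\
\widehat v_t&=v_t+O_p(T^{-1/2})S_t+O_p(T^{-1})x_{t-1},\\
\widehat e_t&=e_t+O_p(r_T)S_t+O_p(h/T)x_{t-1}.
\end{aligned}
$$

*(iii) $\|\mu\|\le C\delta_T$ and $\bar g=\mu+o(1)\,\delta_T+O_p(\sqrt{h/T})$.*

**Lemma 4 (Long-horizon HAC matrix).** *Let $\bar s=(0',\bar g')'$ be the sample mean of the score $(\dot S_t',\widehat v_t')'\widehat e_t$. The centered HAC matrix of this score is*
$$h\omega^2\operatorname{LRV}\{(S_t',v_t')'\}+o_p(h).$$
*The uncentered matrix equals the centered one plus $\bar b\,\bar s\bar s'+o_p(h)$.*

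### A.3. Proofs of the auxiliary lemmas and Proposition 1

*Proof of Lemma 1.* (i) The spectral bounds imply that $\Gamma$ and $\Gamma^{-1}$ are bounded. An eigenvalue of $B$ is the first autocorrelation of the linear combination of $S_t$ given by its left eigenvector. That combination has a spectral density, so the autocorrelation has modulus below one.

The autocovariance sequences that satisfy the second-order bounds in Assumption 1(ii) form a compact subset of $\ell^1$, on which $B$ is continuous. The geometric bound is therefore uniform. The bound on $\psi_\ell$ follows from $0\le1-\rho_1^j\le Cj/T$.

(ii)–(iii) By (i), $G$ and $G^{-1}$ are bounded. Rearranging (3), and projecting $S_{t-1}$ on $S_t$, gives respectively
$$
(I-B)S_t=J'\varepsilon_t-B\Delta S_t,\qquad G\Gamma^{-1}S_t=Hv_t+\Delta S_t.\tag{A.8}
$$
The process $\Delta S_t$ has zero long-run covariance with every short process. The first identity thus gives $\omega^2=\psi_\infty'\Omega_\varepsilon\psi_\infty$, and the second gives $G\Gamma^{-1}\Omega_{Sv}=H\Omega_v$.

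The identities also give $\operatorname{LRV}(\xi_t)=F_1\Omega_\varepsilon F_1'=F_2\Omega_vF_2'$ for bounded $K\times K$ matrices $F_1,F_2$. The determinants of the bounded matrices $\Omega_\varepsilon$ and $\Omega_v$ are therefore bounded away from zero.

Finally, $v_t$ is linear in $(S_t,\Delta S_t)$, so (A.8) gives $v_t=F\varepsilon_t+F_3\Delta S_t$. Then $\Omega_v=F\Omega_\varepsilon F'$, and $F$ is nonsingular. By telescoping,
$$\sum_{j\ge1}\mathbb E[\Delta S_t\varepsilon_{t+j}']=\mathbb E[S_t\varepsilon_{t+1}']=0.$$
Hence $\mu=F\Lambda\psi_\infty$, which gives the expression for $\kappa$. ∎

*Proof of Lemma 2.* A fourth moment of mean-zero variables is the sum of three products of covariances and a fourth cumulant. Part (i) follows by summing this expansion.

For (ii), each coordinate of $x_t$ is a sum of at most $T$ values of $\xi$ with weights in $[0,1]$. Thus $\|\mathbb E\,x_tx_s'\|\le CT$ and $\|\mathbb E\,x_tw_s\|\le C$ at all dates. The fourth cumulant is bounded by a sum over the two dates of $\xi$, and that sum is a summable function of $t-s$. This gives the first bound. The others follow by summation and Minkowski's inequality.

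For (iii), expand each $e_t$, whose weights are bounded. It suffices to bound the sum of
$$|\operatorname{cum}(w^{(1)}_{t_1}\varepsilon_{i_1,s_1},\dots,w^{(r)}_{t_r}\varepsilon_{i_r,s_r})|$$
over dates with $t_1=0$ and $1\le s_l-t_l\le h$. Arrange the $2r$ factors in $r$ rows of two. By Brillinger (1981, Theorem 2.3.2), the cumulant of the row products is a sum of products of block cumulants over indecomposable partitions. A partition is indecomposable if the graph joining blocks that meet a common row is connected. Singleton blocks contribute zero, so there are at most $r$ blocks.

Choose a spanning tree rooted at the block containing $w^{(1)}_{t_1}$. Keep only the date constraints that correspond to its edges, and sum over blocks from the leaves inward. In each non-root block, one date has $h$ possible values given the parent block. The sum over its other dates is bounded by Assumption 1(ii). The root contributes a constant, so the total is at most $Ch^{r-1}$. The last claim uses $r=2$ and (A.1). ∎

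*Proof of Lemma 3 and Proposition 1.* By Assumption 1(iii) and Lemma 2(ii), the regression coefficient on $x_{t-1}$ is $O_p(1/T)$ for a short process and $O_p(h/T)$ for $e_t$. Together with Lemma 2(i)–(ii), this proves (i).

The Frisch–Waugh–Lovell theorem and Lemma 2 then give (ii), as well as
$$
\widehat\theta^{\rm LP}_S=\theta_{h,S}+\Gamma^{-1}\mathbb E[S_te_t]+O_p(\sqrt{h/T})=\theta_{h,S}+O_p(r_T).
$$
Since $\theta_{h,S}'S_t+e_t=\sum_{j=0}^h\rho_1^{h-j}\xi_{1,t+j}$, this is the LP statement in Proposition 1.

For (iii), $\bar g=n^{-1}\sum_t\widehat v_te_t=\mathbb E[v_te_t]+O_p(\sqrt{h/T})$. By Lemma 1(i) and (A.1), $\|\mu\|\le C\delta_T$ and
$$
\|\mathbb E[v_te_t]-\mu\|\le C\sum_{j=1}^h\|\mathbb E\,v_t\varepsilon_{t+j}'\|\Big(\varrho^{h-j}+\frac hT\Big)+C\sum_{j>h}\|\mathbb E\,v_t\varepsilon_{t+j}'\|\le C\delta_T\Big(\frac1h+\frac hT\Big).
$$

It remains to treat the VAR. The same least squares bounds hold on the full sample. The fitted companion matrix is therefore
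$$
\widehat{\mathbf A}=\begin{pmatrix}\widehat B&O_p(1/T)\\J_m&R\end{pmatrix},\qquad \widehat B=B+O_p(T^{-1/2}).
$$
Let $\widetilde{\mathbf A}$ replace its upper right block by zero. The lower left block of $\widetilde{\mathbf A}^j$ is $\sum_{i<j}R^{j-1-i}J_m\widehat B^i$. By Lemma 1(i), $\sum_i\|\widehat B^i-B^i\|=O_p(T^{-1/2})$. Hence $\sup_j\|\widetilde{\mathbf A}^j-\mathbf A^j\|=O_p(T^{-1/2})$ and $M:=\sup_j\|\widetilde{\mathbf A}^j\|=O_p(1)$. Expanding the power,
$$
\|\widehat{\mathbf A}^{h+1}-\widetilde{\mathbf A}^{h+1}\|\le M\big\{(1+M\|\widehat{\mathbf A}-\widetilde{\mathbf A}\|)^{h+1}-1\big\}=O_p(h/T).
$$
In view of (A.2), this completes the proof of Proposition 1. ∎

*Proof of Lemma 4.* For scalar sequences, put $\langle g,g^*\rangle=n^{-1}\sum_{s,t}k((t-s)/b)\,g_tg_s^*$. This form is positive semidefinite. Its seminorm satisfies $|g|_k^2\le(2b+1)n^{-1}\sum_tg_t^2$.

Let $w_t,w_t^*$ be coordinates of $(S_t,v_t)$. Set $g_t=w_te_t-\mathbb E[w_te_t]$, and define $g_t^*$ likewise.

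*Mean of the infeasible estimator.* We have
$$
\operatorname{Cov}(g_t,g^*_{t-j})=\mathbb E[w_tw^*_{t-j}]\,\mathbb E[e_te_{t-j}]+\mathbb E[w_te_{t-j}]\,\mathbb E[e_tw^*_{t-j}]+\operatorname{cum}(w_t,e_t,w^*_{t-j},e_{t-j}).
$$
By Assumption 1(ii), $|\mathbb E[w_se_t]|\le C$ for all $s,t$, and $\sum_{j\ge0}|\mathbb E[w_{t-j}e_t]|\le C$. The absolute values of the second term therefore have a bounded sum over $j$. The same holds for the third term, by cumulant summability.

Lemma 1 gives $\mathbb Ee_t^2=h\omega^2+o(h)$. By (A.3), $\mathbb E(\Delta e_t)^2\le C$, so $|\mathbb E[e_te_{t-j}]-\mathbb Ee_t^2|\le C|j|\sqrt h$. Summing with the weights $k(j/b)(1-|j|/n)$ gives
$$\mathbb E\langle g,g^*\rangle=h\omega^2\operatorname{LRCov}(w_t,w_t^*)+o(h).$$

*Variance of the infeasible estimator.* Expand the variance into products of two covariances and fourth cumulants of $g$ and $g^*$. Lemma 2(iii) gives
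$$\operatorname{Var}\langle g,g^*\rangle\le C(bh^2+h^3)/n=o(h^2).$$

*Estimated residuals.* Let $\widehat w_t$ be the matching coordinate of $(\dot S_t,\widehat v_t)$. Let $\widehat g_t$ be $\widehat w_t\widehat e_t$ minus its sample mean. We show that $|\widehat g-g|_k=o_p(\sqrt h)$. The first claim then follows by the Cauchy–Schwarz inequality.

Put $U_t=1+\|S_t\|+\|v_t\|+T^{-1/2}\|x_{t-1}\|+h^{-1/2}|e_t|$. Assumption 1(ii) gives $\mathbb EU_t^4\le C$. By Lemma 3(ii), $|\widehat w_t-w_t|\le O_p(T^{-1/2})U_t$ and $|\widehat e_t|\le O_p(\sqrt h)U_t$. Also,
$$
\widehat w_t\widehat e_t=w_te_t+(\widehat w_t-w_t)\widehat e_t+O_p(1)S_tw_t+O_p(h/T)x_{t-1}w_t .
$$
Subtract the sample mean from each of the four terms.

- The first differs from $g_t$ by a constant of order $O_p(\sqrt{h/T})$. That constant has seminorm $O_p(\sqrt{bh/T})$.
- The second has mean square $O_p(h/T)$, and hence seminorm $O_p(\sqrt{bh/T})$.
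- The third has seminorm $O_p(1)$, because $S_tw_t$ has summable autocovariances.
- By Lemma 2(ii), each coordinate of $x_{t-1}w_t$ has seminorm $O_p(\sqrt T)$ and sample mean $O_p(1)$. The fourth term thus has seminorm $O_p(h/\sqrt T)$.

All four bounds are $o_p(\sqrt h)$.

*Uncentering.* The sample means are $O_p(1)$, and $\langle1,1\rangle=\bar b+O(b^2/n)$. It remains to bound $\langle\widehat g,1\rangle$. Put $k_t=\sum_sk((t-s)/b)$. Since $\sum_t\widehat g_t=0$,
$$\langle\widehat g,1\rangle=n^{-1}\sum_t(k_t-\bar b)\widehat g_t.$$
Only $O(b)$ of these weights are nonzero, and each is $O(b)$. Moreover, $|\widehat g_t|\le O_p(\sqrt h)U_t^2$. Hence $\langle\widehat g,1\rangle=O_p(b^2\sqrt h/T)=o_p(h)$. ∎

## Appendix B. Proof of Theorem 2

### B.1. A variational form

Write $\xi_t=\Theta(L)u_t$. Then $\Theta^{-1}$ is a polynomial, the coefficients of $\Theta$ decay geometrically, and $a=\Theta'\nu_1$. Let $c=a(1)$. Let $a_h$ be the Taylor polynomial of $a$ of degree $h-1$, and put $c_h=a_h(1)$. Then $e_t=\Psi_h(L)'u_{t+h}$, where
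$$(1-z)\Psi_h(z)=a_h(z)-c_hz^h.$$

A linear combination of $S_{t,q}$ has the form $w_t=\pi(L)'\xi_t=\phi(L)'u_t$, with $\phi=\Theta'\pi$. Every polynomial $\pi$ of degree at most $q-2$ is admissible, and every admissible $\pi$ has degree at most $q-1$. Since the innovations are independent,
$$\operatorname{LRV}(w_te_t)=\sum_j\mathbb E[w_tw_{t-j}]\,\mathbb E[e_te_{t-j}]=\int\|\phi\|^2\|\Psi_h\|^2.$$

Define $\mathcal L(\Phi)=\sum_jB^jJ'\Sigma^{1/2}\Phi_j$, where $\Phi_j$ is the $j$th coefficient of $\Phi$. For $\Phi\in H^2$, (3) gives $\mathcal L(\Phi)=\mathbb E[S_t\Phi(L)'u_t]$. Also, $\mathcal L((1-z)\Phi)=(I-B)\mathcal L(\Phi)$.

Introduce the power series $\Pi=\pi/(1-z)$ and $\Phi=\Theta'\Pi$. The quadratic form (8) is the minimum of $\operatorname{LRV}(w_te_t)$ subject to $\mathbb E[S_tw_t]=J'\nu$. Thus
$$
V_{h,q}=\min\Big\{\int\|W\|^2:\ W=\Phi\,(a_h-c_hz^h)',\ \ \mathcal L(\Phi)=\bar\nu,\ \ \pi\text{ admissible}\Big\}.\tag{B.1}
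$$
The choice $\Phi=\Phi^\circ$ uses the instrument $\bar\nu'\Gamma^{-1}\Delta S_t$, so it is admissible for every $q>p$. By the Riemann–Lebesgue lemma, its objective tends to $\int g_0\|\Phi^\circ\|^2$. This proves the upper bound in (i) and shows that $V_{h,q}\le C$.

We need two facts about (9). First, $g_\infty$ is the larger root of $g^2-g_0g+|\tau|^2$. At $g=f$ and at $g=\omega^2$, this polynomial equals $|\tau|^2-f\omega^2\le0$. Hence $g_\infty\ge\max\{f,\omega^2\}$. The map $g\mapsto g_0-|\tau|^2/g$ is nondecreasing, so $g_N\downarrow g_\infty$, strictly wherever $\tau\ne0$.

Second, if $\Phi^{(-1)}=\Phi^{(N+1)}=0$, expanding both sides verifies the pointwise identity
$$
\sum_{i=0}^{N+1}\|\Phi^{(i)}a'-\Phi^{(i-1)}c'\|^2
=g_N\|\Phi^{(0)}\|^2+\sum_{i=1}^Ng_{N-i}\Big\|\Phi^{(i)}-\frac{\bar\tau}{g_{N-i}}\Phi^{(i-1)}\Big\|^2,\tag{B.2}
$$
where $\bar\tau$ is the complex conjugate of $\tau$.

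### B.2. Parts (i) and (ii)

*Upper bound in (ii).* Let $\Phi^{(0)}$ attain $\mathcal V(g_N)$. Choose $\Phi^{(1)},\dots,\Phi^{(N)}\in L^2$ so that the last sum in (B.2) vanishes. These functions have real Fourier coefficients. Truncate the Fourier series of $(\Theta')^{-1}\Phi^{(i)}$ at order $M$, call the result $\Pi_M^{(i)}$, and set
$$\Pi=\sum_{i=0}^Nz^{ih}\Pi_M^{(i)}.$$
Since $q-Nh\to\infty$, the polynomial $(1-z)\Pi$ is admissible for large $h$.

Let $h\to\infty$ and then $M\to\infty$. Cross terms between different powers of $z^h$ vanish by the Riemann–Lebesgue lemma. By (B.2), the objective in (B.1) tends to $\mathcal V(g_N)$. Also, $\mathcal L(\Theta'\Pi)\to\bar\nu$.

The remaining error in the constraint can be removed by adding a linear combination of $\Delta S_t$ to the instrument. This changes the $L^2$ norm of $W$ by at most a constant times that error. Hence $\limsup V_{h,q}\le\mathcal V(g_N)$.

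*Lower bounds.* Suppose $(N+1)h-q\to\infty$. This includes case (i), with $N=0$. Take minimizers in (B.1).

The polynomial $\widetilde a=\Theta^{-1}\nu_1$ satisfies $a'\widetilde a=1$. Multiplying $W$ by $\widetilde a$ gives
$$
\Phi=W\widetilde a+z^h\sigma_h\Phi,\qquad \sigma_h=\{z^{-h}(a-a_h)+c_h\}'\widetilde a .
$$
The coefficients of the power series $\sigma_h$ are bounded in $\ell^1$, and those of $W$ are bounded in $\ell^2$. Let $n_i$ be the $\ell^2$ norm of the first $ih$ coefficients of $\Phi$. Then $n_0=0$ and $n_{i+1}\le C+Cn_i$. So the first $(N+2)h$ coefficients of $\Phi$, and hence of $\Pi=(\Theta')^{-1}\Phi$, are bounded in $\ell^2$.

For $j\ge q-1$ we have $\Pi_j=\pi(1)$. At least $h$ of the first $(N+2)h$ coefficients take this value, so $\pi(1)=O(h^{-1/2})$. In particular, all coefficients of $\Pi$ and $\Phi$ are uniformly bounded.

Start from a subsequence that attains $\liminf V_{h,q}$. Pass to a further subsequence on which $\Pi_{ih+j}\to\Pi^{(i)}_j$ for every $j\in\mathbb Z$ and $0\le i\le N+1$. The limits are square summable, and $\Pi^{(0)}\in H^2$. Moreover, $\Pi^{(N+1)}=0$, because $(N+1)h-q\to\infty$ and $\pi(1)\to0$.

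Put $\Phi^{(i)}=\Theta'\Pi^{(i)}$ and $\Phi^{(-1)}=0$. Dominated convergence gives $\mathcal L(\Phi^{(0)})=\bar\nu$ and
$$W_{ih+j}\to(\Phi^{(i)}a'-\Phi^{(i-1)}c')_j.$$
Fixed windows around different multiples of $h$ are eventually disjoint. Fatou's lemma and (B.2) therefore give
$$
\liminf V_{h,q}\ge\int g_N\|\Phi^{(0)}\|^2\ge\mathcal V(g_N).
$$
This proves (ii).

If $q=p+1$, then $\pi(1)\to0$ lowers the maximal degree of each coordinate of $\Pi^{(0)}$ by one relative to $\pi$. So $\Pi^{(0)}(L)'\xi_t$ is a linear combination of $S_t$. The constraint then forces $\Phi^{(0)}=\Phi^\circ$, which proves (i).

### B.3. Part (iii)

Since $V_{h,q}$ is nonincreasing in $q$, part (ii) gives $\limsup V_{h,q}\le\mathcal V(g_N)$ for every $N$. Evaluating the objective at the minimizer for $g_\infty$ shows that $\mathcal V(g_N)\downarrow\mathcal V(g_\infty)$. This proves the upper bound.

For the lower bound, put $G_h=\|a_h-c_hz^h\|^2$. We first show that, for every continuous $\chi$,
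$$
\int\chi\log G_h\to\int\chi\log g_\infty.\tag{B.3}
$$

Projecting on $c_h$ gives $G_h^{1/2}\ge\|c_h\|\,|\alpha_h(z)-z^h|$. Here $\alpha_h=a_h'c_h/\|c_h\|^2$ is Lipschitz, uniformly in large $h$. Divide the circle into $2h$ arcs of length $\pi/h$. On each arc, $z^h$ expands arc length by a factor of at least $2h/\pi$. So $\alpha_h(z)-z^h$ expands it by at least $h/2$ for large $h$. The set $\{G_h<\epsilon\}$ therefore has measure at most $C\sqrt\epsilon$. Since $G_h\le C$, the functions $\log G_h$ are uniformly integrable.

For continuous $F$ on the torus, $\int F(z,z^h)\to\iint F(z,\zeta)$. This is immediate for trigonometric polynomials and follows in general by uniform approximation. Apply it to
$$F(z,\zeta)=\chi(z)\log\max\{\|a(z)-c\zeta\|^2,\epsilon\},$$
using $a_h\to a$ uniformly and $c_h\to c$. Then let $\epsilon\to0$. This proves (B.3), because
$$\frac1{2\pi}\int_0^{2\pi}\log(g_0-2|\tau|\cos\vartheta)\,d\vartheta=\log g_\infty.$$

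For $|z|<1$, define the outer function
$$O_h(z)=\exp\Big\{\frac12\int\frac{\zeta+z}{\zeta-z}\log G_h(\zeta)\Big\},$$
and define $O$ likewise from $g_\infty$. These functions are bounded and analytic, with squared boundary moduli $G_h$ and $g_\infty$ (Rudin, 1987, Theorem 17.16). The function $1/O$ is also bounded, since $g_\infty\ge\omega^2$. By (B.3) and uniform boundedness, $O_h\to O$ uniformly on compact subsets of the open disc.

Since $1-z$ is outer, $O_h/(1-z)$ is the bounded outer function with modulus $\|\Psi_h\|$. For a minimizer in (B.1), the function $O_h\Phi=\phi\,O_h/(1-z)$ therefore lies in $H^2$. Its squared norm is $V_{h,q}\le C$.

Pass to a subsequence that attains $\liminf V_{h,q}$ and on which $O_h\Phi$ converges weakly. Write the limit as $O\Phi^*$, with $\Phi^*\in H^2$. Then $\Phi\to\Phi^*$ uniformly on compact subsets of the disc. Cauchy's estimates and $\|B^j\|\le C\varrho^j$ give $\mathcal L(\Phi^*)=\bar\nu$. Weak lower semicontinuity of the norm yields
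$$
\liminf V_{h,q}\ge\int g_\infty\|\Phi^*\|^2\ge\mathcal V(g_\infty).
$$

### B.4. Part (iv)

Since $\bar\nu\ne0$, each minimizer is a nonzero element of $H^2$. It is therefore nonzero almost everywhere on the circle (Rudin, 1987, Theorem 17.18). It follows that $\mathcal V(g)>\mathcal V(\widetilde g)$ whenever $g\ge\widetilde g$, with strict inequality on a set of positive measure.

The function $\tau$ is analytic on a neighborhood of the closed disc, and $\tau(1)=\omega^2>0$. So $g_N>g_{N+1}$ except at finitely many points. This gives the strict inequalities.

By the same argument, $\mathcal V(g_\infty)=V^{\rm VAR}$ if and only if $g_\infty\equiv\omega^2$. By Section B.1, this holds if and only if $f\le\omega^2$ and $|\tau|^2=f\omega^2$ on the circle.

The second condition is equality in the Cauchy–Schwarz inequality. It says that $a(z)$ is a scalar multiple of $c$ on the circle, and hence in the disc. Now $a(z)'\Sigma^{-1/2}$ is the first row of $\Theta(z)\Sigma^{-1/2}$, and this matrix equals $I_K$ at $z=0$. The condition therefore holds exactly when the last $K-1$ entries of that row vanish. A matrix has this block triangular form if and only if its inverse does. The inverse is the VAR polynomial of $\xi_t$, so the condition is Granger non-causality. ∎
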